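# A Declumping Approach for Fairness on All Intersections

Claude

*Autonomous unpublished manuscript*

## Abstract

With $q$ binary sensitive attributes, there are $3^q$ intersectional groups on which a model can be unfair. Checking them all needs only $O(q)$ individuals but takes time $2^{\Theta(q)}$. The fastest published alternatives need $2^{\tilde O(q^{1/3})}$ individuals. We ask how much computation can be saved when data are scarce and nothing is assumed about the population.

We show that, at any fixed accuracy, multiplying the sample size by $\exp(O(\log^6\rho))$ divides the exponent of the running time by $\rho$. Earlier techniques pay a factor exponential in a power of $\rho$. In particular, $q^{1+o(1)}$ individuals suffice to certify distributional fairness on all intersections in time $\exp\big(O(q/e^{(\log q)^{1/7}})\big)$. The same bounds hold for distribution-free agnostic learning of conjunctions, where this sample size is nearly optimal.

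The certificate is a Sherali–Adams relaxation of the supremum integral probability metric. The main step proves that this exponentially large relaxation has nearly linear statistical complexity. We also show that low-order marginal fairness cannot give such a certificate, and that the overhead of the relaxation must be at least polynomial in $\rho$.

## 1 Introduction

A model can treat every marginal group fairly and still disadvantage a group defined by several attributes at once (Kearns et al., 2018). Kim et al. (2026) single out two obstacles to ruling this out when $q$ is large: *data sparsity* and *computational burden*. Their DRAF algorithm replaces the choice of a group by a continuous weight vector, which yields an upper bound on the worst distributional disparity, the supIPM.

DRAF needs an explicit list of groups. The recommended list contains the large subgroups and the marginals of order at most two. A group of intermediate order can hold a third of the population and be missing from it. Listing every intersection brings back the exponential cost.

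This paper studies the two obstacles jointly for the full family of intersections. Suppose we have $n=qR$ individuals and want running time $2^{O(q/\rho)}$. How large must the *overhead* $R$ be, as a function of the *speed-up* $\rho$? Table 1 compares the available answers.

**Table 1.** Distribution-free guarantees at fixed accuracy. The third row is our estimate of the best combination of published techniques (Section 2).

| Method | Sample size | Logarithm of time |
|---|---|---|
| Exhaustive search | $O(q)$ | $O(q)$ |
| Diakonikolas et al. (2025) | $2^{\tilde O(q^{1/3})}$ | $\tilde O(q^{1/3})$ |
| Polynomial approximation | $q\cdot\exp(\tilde O(\sqrt\rho))$ | $O(q/\rho)$ |
| **This paper** | $q\cdot\exp(O(\log^6\rho))$ | $O(q/\rho)$ |

With polynomially many individuals, the third row allows only $\rho=\tilde O(\log^2q)$. The last row allows $\rho$ to exceed every power of $\log q$ while $n=q^{1+o(1)}$.

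Our contributions are the following.

1. We prove that the Sherali–Adams relaxation of group membership has nearly linear sample complexity on every population (Theorem 4.1).
2. We build from it a surrogate gap that bounds the disparity of every intersection and is small for every subgroup-fair model (Theorem 4.2).
3. We obtain an agnostic learner for conjunctions with the same sample size and time (Corollary 4.3).
4. We prove limits for low-order marginal fairness (Proposition 3.1) and for our own relaxation (Proposition 5.1).

## 2 Related Works

Kearns et al. (2018) showed that auditing a family of groups is equivalent to weak agnostic learning of that family. Němeček et al. (2025, 2026) use the small sample complexity of conjunctions and solve the search problem by mixed-integer optimization. Hsu et al. (2024) restrict the distribution. Molina and Loiseau (2022) bound intersectional unfairness through marginal unfairness and measures of dependence.

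Conjunctions can be agnostically learned in time $2^{\tilde O(\sqrt q)}$ by polynomial regression (Kalai et al., 2008). Diakonikolas et al. (2025) and Chen et al. (2026) improved this to $2^{\tilde O(q^{1/3})}$. These algorithms use about as many samples as time steps.

The closest work for small samples uses low-weight polynomial approximations (Servedio et al., 2012). With them, Chandrasekaran et al. (2014) privately answer marginal queries from polynomially many records in time $\exp(q/\log^{0.99}q)$. Separately, refutation algorithms for constraints of width $k$ reach speed-up $\rho$ with overhead about $\rho^{k/2-1}$ (Raghavendra et al., 2017; Guruswami et al., 2022). Our constraints have width about $\rho$ even after the reduction of Diakonikolas et al. Approximating them by polynomials of degree $\tilde O(\sqrt\rho)$ leads to the third row of Table 1.

**Our approach.** We do not approximate a conjunction by one fixed polynomial. We repeatedly merge the correlated reasons for which an individual can be excluded from a group, until few reasons occur in expectation. Inclusion–exclusion then converges quickly.

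Several ingredients come from earlier work:

- Learning through the Rademacher complexity of a relaxation follows Barak and Moitra (2016); see also Kothari and Livni (2018).
- Conditioning to remove correlations is due to Barak et al. (2011) and Raghavendra and Tan (2012).
- Declumping is a classical device in Poisson approximation (Arratia et al., 1989).
- Inclusion–exclusion with a closure operator is treated by Dohmen (2003).
- Bounding overfitting by mutual information follows Russo and Zou (2016).

The new step is an iteration that reduces the expected number of reasons from $\lambda$ to about $\lambda^{2/3}$ per round, using only pairwise information.

## 3 Fairness on all intersections

### 3.1 Problem setting

We observe $n$ independent copies $(x_i,y_i,s_i)$ of $(X,Y,S)$, where $S\in\{0,1\}^q$. The distribution is arbitrary. Let $\mathcal F$ be a class of models $f(X,S)$, and let $\mathcal G$ be a class of discriminators from predictions to $[0,1]$.

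Following Kim et al. (2026), a *subgroup-subset* is a set $W\subseteq\{0,1\}^q$. Write $\mathbb P_{f,W}$ for the law of the prediction given $S\in W$. For a family $\mathcal W$, we use the size-weighted supIPM

$$
\Delta_{\mathcal W}(f)=\sup_{W\in\mathcal W}\mathbb P(W)\,\mathbb P(W^c)\,\mathrm{IPM}_{\mathcal G}(\mathbb P_{f,W},\mathbb P_{f,W^c})
=\sup_{W\in\mathcal W,\ g\in\mathcal G}\big|\mathrm{Cov}(\mathbb 1_W(S),g\circ f)\big|.
$$

If $\gamma\le\mathbb P(W)\le1-\gamma$, the unweighted IPM of $W$ is at most $2\Delta_{\mathcal W}(f)/\gamma$.

### 3.2 Definition of the intersectional gap

A *literal* is a condition $s_j=b$. Number the $m=2q$ literals by $[m]$, and let $a(s)\subseteq[m]$ be the set of literals that $s$ violates. A vector $z\in\{0,1\}^m$ selects literals and defines the *intersection*

$$
W_z=\{s:\ z_{a(s)}=0\}.
$$

Here $z_A=0$ means that $z_v=0$ for all $v\in A$. Intersections include all subgroups and the marginals of every order.

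Let $\Delta_\wedge(f)$ be the gap over all intersections and $\Delta_{\rm all}(f)$ the gap over all subgroup-subsets. Then $\Delta_\wedge\le\Delta_{\rm all}$, and both vanish for a perfectly subgroup-fair model.

We seek a computable statistic that lies between them up to a small error. The lower inequality makes it a valid certificate. The upper inequality ensures that fair models receive the certificate.

### 3.3 Challenges in using marginal fairness

Kim et al. (2026) suggest bounding subgroup fairness through low-order marginal fairness. Without assumptions on the population, this route loses a factor exponential in $\sqrt\rho$.

**Proposition 3.1.** *There is a constant $c>0$ with the following property. For even $q$ and $4\le\rho\le q$, there are a population and a binary model $f$ such that:*

- *every subgroup has probability at most $2^{-q/2}$;*
- *every marginal $W$ of order at most $q/\rho$ satisfies $|\mathrm{Cov}(\mathbb 1_W,f)|\le2^{1-c\sqrt\rho}$;*
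- *some intersection $W$ satisfies $\mathbb P(W)\ge1/3$ and $\mathrm{Cov}(\mathbb 1_W,f)\ge1/6$.*

This is a direct consequence of the approximate degree of OR. All proofs are in Appendix A.2.

## 4 Local Relaxation Algorithm

### 4.1 A surrogate for group membership

A *local distribution of level $\ell$* on $\{0,1\}^m$ is a family $Q=(Q_U)_{|U|\le\ell}$. Each $Q_U$ is a probability distribution on $\{0,1\}^U$, and $Q_{U'}$ is the marginal of $Q_U$ whenever $U'\subseteq U$ (Sherali and Adams, 1990). These families form a polytope $\mathcal Q_\ell$ with at most $(2em/\ell)^\ell$ coordinates. Every point mass $\delta_z$ belongs to it.

For a small set $A$ of violated literals, $Q(z_A=0)$ is a relaxed membership indicator. It is linear in $Q$, so it can be optimized by linear programming. The polytope has exponentially many dimensions, however, and could conceivably fit noise. Our main theorem shows that it does not.

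**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $w\ge2$ be an integer, let $0<\varepsilon\le1/2$, and put*
$$
\Lambda=\exp\big(C\varepsilon^{-2}\log^6(w/\varepsilon)\big).
$$
*Assume $m\ge\Lambda$ and $\ell\ge m/w$. For all sets $A_1,\dots,A_n\subseteq[m]$ of size at most $w$, and independent uniform signs $\sigma_i$,*
$$
\mathbb E_\sigma\max_{Q\in\mathcal Q_\ell}\frac1n\sum_{i=1}^n\sigma_i\,Q(z_{A_i}=0)\ \le\ \varepsilon+\sqrt{\frac{m\Lambda}{n}}.
$$

The proof describes the event $z_{A_i}\ne0$ as a union of local events. Initially these are the events $z_v=1$, whose probabilities can sum to $w$. After $O(\log\log w)$ rounds of declumping, the sum is $O(1/\varepsilon)$. Each event then depends on a block of $\exp(O(\log^6(w/\varepsilon)))$ coordinates, and the blocks are shared across individuals. A short inclusion–exclusion formula converts any success in fitting $\sigma$ into information about $\sigma$ carried by at most $m$ bits.

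### 4.2 A surrogate for supIPM

Theorem 4.1 needs small sets, whereas $|a(s)|=q$. We reduce the size with the idea of Diakonikolas et al. (2025), written in the fingerprint form of Kleitman and Winston (1982).

Fix $\rho\ge2$ and $0<\varepsilon\le1/2$, and set

$$
w=\lceil(\rho/\varepsilon)^2\rceil,\qquad \ell=\lceil m/w\rceil,\qquad t_0=\lceil(m/w)\log(1/\varepsilon)\rceil.
$$

For disjoint $K,V\subseteq[m]$ and $Q\in\mathcal Q_\ell$, define

$$
h_{K,V,Q}(s)=
\begin{cases}
Q(z_{a(s)\cap V}=0)&\text{if }a(s)\cap K=\emptyset\text{ and }|a(s)\cap V|\le w,\\
0&\text{otherwise.}
\end{cases}
$$

Call individual $i$ *wide* if $a(s_i)\cap K=\emptyset$ and $|a(s_i)\cap V|>w$.

**Reduction of $z$.** Start with $K=\emptyset$ and $V=[m]$. While more than $\varepsilon n$ individuals are wide, take the literal $v\in V$ violated by the most wide individuals, breaking ties by index. Delete $v$ from $V$, and add it to $K$ if $z_v=1$. Return $(K,V)$.

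Let $\mathcal C$ be the set of outputs over all $z$ with at most $t_0$ ones. With $\mathrm{Cov}_n$ denoting empirical covariance, our surrogate gap is

$$
\Gamma_n(f)=\sup_{g\in\mathcal G}\ \max_{(K,V)\in\mathcal C}\ \max_{Q\in\mathcal Q_\ell}\ \big|\mathrm{Cov}_n(h_{K,V,Q},\,g\circ f)\big|.
$$

**Theorem 4.2.** *There is a universal constant $C$ with the following property. Put $R=\exp(C\varepsilon^{-2}\log^6(\rho/\varepsilon))$, and assume $R\le q$ and $n\ge qR$. With probability at least $1-1/n$, every $f\in\mathcal F$ satisfies*
$$
\Delta_\wedge(f)-\xi\ \le\ \Gamma_n(f)\ \le\ \Delta_{\rm all}(f)+\xi,
\qquad \xi=C\big(\varepsilon+\mathcal R_n(\mathcal G\circ\mathcal F)\big).
$$
*Here $\mathcal R_n$ is the Rademacher complexity. For each fixed $f$ and $g$, the inner maximum is computable in time $2^{O(q/\rho)}\mathrm{poly}(n)$.*

The model complexity enters additively and is not multiplied by the overhead $R$.

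### 4.3 Algorithm: auditing and learning

**Auditing.** Fix a real-valued model and take threshold discriminators, so that the IPM is the Kolmogorov–Smirnov distance. Only $n+1$ thresholds matter, and $\xi=O(\varepsilon)$. The audit has three steps.

1. Build $\mathcal C$.
2. For each threshold, each $(K,V)\in\mathcal C$ and each sign, solve the linear program over $\mathcal Q_\ell$.
3. Report the largest value.

**Training.** Minimize the empirical risk subject to $\Gamma_n(f)\le\delta+\xi$. On the event of Theorem 4.2, the solution has $\Delta_\wedge\le\delta+2\xi$. Its empirical risk is no larger than that of any model with $\Delta_{\rm all}\le\delta$. Our time bound covers the search over groups, not the optimization over $f$.

**Agnostic learning.** Minimizing the classification error over the same functions gives a learner.

**Corollary 4.3.** *Under the conditions on $R$ and $n$ in Theorem 4.2, consider any distribution on $\{0,1\}^q\times\{0,1\}$. From $n$ examples, in time $2^{O(q/\rho)}\mathrm{poly}(n)$, one can compute a randomized classifier whose error exceeds that of the best conjunction by $O(\varepsilon)$, with probability at least $1-1/n$.*

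*In particular, for fixed $\varepsilon$ and large $q$, both this learner and the audit can run with $q^{1+o(1)}$ examples in time $\exp\big(O(q/e^{(\log q)^{1/7}})\big)$.*

Conjunctions have VC dimension at least $q$. Learning them therefore takes $\Omega(q)$ examples even with unlimited time.

## 5 Limits of the relaxation

Some overhead is unavoidable. The next statement adapts the parity constructions of Grigoriev (2001) and Schoenebeck (2008).

**Proposition 5.1.** *Let $k\ge4$, $m=kp$ and $64\le w\le p$ be integers, and suppose*
$$
n\le\frac p{500}\Big(\frac w{64}\Big)^{k/4-1}.
$$
*There are $k$-element sets $A_1,\dots,A_n\subseteq[m]$ such that, for every $\sigma\in\{\pm1\}^n$, some $Q\in\mathcal Q_{\lfloor m/w\rfloor}$ satisfies $Q(z_{A_i}=0)=2^{-k}(1+\sigma_i)$ for all $i$.*

Take $k=\lfloor\log_2(1/\varepsilon)\rfloor-2$, with $\varepsilon$ small, $w$ large and $p$ a large multiple of $w$. Then Theorem 4.1 cannot hold with $\Lambda$ below $w^{\Omega(\log(1/\varepsilon))}$. Sum-of-squares lower bounds for random parity constraints show the same polynomial dependence (Kothari et al., 2017).

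## 6 Concluding Remarks

At fixed accuracy, a quasi-polynomial overhead in data divides the exponent of the cost of protecting every intersection by $\rho$. This holds on every population, and the sample size can remain $q^{1+o(1)}$.

The result has three limitations. It is asymptotic, and its constants are too large for practice. The surrogate lies between $\Delta_\wedge$ and $\Delta_{\rm all}$ and need not approximate $\Delta_\wedge$ itself. Finally, we have not closed the gap between the quasi-polynomial upper bound and the polynomial lower bound. An overhead of $\rho^{O_\varepsilon(1)}$ would give time $2^{q^{1-c(\varepsilon)}}$ with polynomially many individuals, and we leave this open.

## References

- R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability*, 1989.
- B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
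- B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.
- K. Chandrasekaran, J. Thaler, J. Ullman, A. Wan. Faster private release of marginals on small databases. *ITCS*, 2014.
- X. Chen, S. Patel, R. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. 2026.
- I. Diakonikolas, D. Kane, L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.
- K. Dohmen. *Improved Bonferroni Inequalities via Abstract Tubes*. Springer, 2003.
- D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 2001.
- V. Guruswami, P. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*, 2022.
- D. Hsu, J. Huang, B. Juba. Distribution-specific auditing for subgroup fairness. arXiv:2401.16439, 2024.
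- A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.
- M. Kearns, S. Neel, A. Roth, Z. S. Wu. Preventing fairness gerrymandering: auditing and learning for subgroup fairness. *ICML*, 2018.
- K. Kim, K. Lee, J. Lee, D. Yang, Y. Kim. Doubly-regressing approach for subgroup fairness. *ICLR*, 2026.
- D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics*, 1982.
- P. Kothari, R. Livni. Improper learning by refuting. *ITCS*, 2018.
- P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- M. Molina, P. Loiseau. Bounding and approximating intersectional fairness through marginal fairness. *NeurIPS*, 2022.
- J. Němeček, M. Kozdoba, I. Kryvoviaz, T. Pevný, J. Mareček. Bias detection via maximum subgroup discrepancy. arXiv:2502.02221, 2025.
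- J. Němeček, M. Kozdoba, I. Kryvoviaz, T. Pevný, J. Mareček. Intersectional fairness via mixed-integer optimization. arXiv:2601.19595, 2026.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.
- P. Raghavendra, S. Rao, T. Schramm. Strongly refuting random CSPs below the spectral threshold. *STOC*, 2017.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- G. Schoenebeck. Linear level Lasserre lower bounds for certain $k$-CSPs. *FOCS*, 2008.
- R. Servedio, L.-Y. Tan, J. Thaler. Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*, 2012.
- H. Sherali, W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 1990.

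# Appendix

## A Theoretical Studies

### A.1 Omitted Definitions and Notations

**Rademacher complexity.** For independent observations $Z_i$, let $\mathcal R_n(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(Z_i)$. Suprema are assumed measurable. We use two standard facts (Mohri et al., 2018).

- Composition with a 1-Lipschitz function does not increase $\mathcal R_n$.
- For a $[0,1]$-valued class, with probability at least $1-\delta$, all empirical means are within $2\mathcal R_n+\sqrt{\log(2/\delta)/(2n)}$ of their expectations.

**Local calculations.** Under a local distribution, a quantity involving at most $\ell$ coordinates is computed in any $Q_U$ whose index set contains them. Consistency makes it well defined. The same holds when the coordinates are revealed adaptively.

**Information.** Mutual information $\mathsf I$ is measured in nats, and $z_U$ has entropy at most $|U|$. Pinsker's inequality gives two bounds. If events $E,E'$ are determined by $z_U,z_{U'}$ respectively, then

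$$
|\mathrm{Cov}(\mathbb 1_E,\mathbb 1_{E'})|\le\sqrt{\mathsf I(z_U;z_{U'})}.\tag{1}
$$

For independent uniform signs and any random variable $O$,

$$
\sum_i\mathbb E\big[(\mathbb E[\sigma_i\mid O])^2\big]\le2\sum_i\mathsf I(\sigma_i;O)\le2\,\mathsf I(\sigma;O).\tag{2}
$$

### A.2 Proofs

The proof of Theorem 4.1 uses three lemmas from Appendix A.3.

#### Proof of Theorem 4.1

We prove the bound with $4\varepsilon$ in place of $\varepsilon$. Rescaling $\varepsilon$ then gives the statement.

**Step 0: parameters.** Let $r$ be the least nonnegative integer with $w^{(2/3)^r}\le2$. Then $r\le w$. Since $7<(3/2)^5$, we also have $7^r\le7(\log_2w)^5$. Put

$$
D=\lceil80w^7/\varepsilon\rceil,\qquad k=\lceil700/\varepsilon\rceil,\qquad
\eta=\Big(\frac{\varepsilon}{kw^k}\Big)^2,\qquad \ell_0=\Big\lfloor\frac m{5w^2}\Big\rfloor.
$$

Define $b_0=1$, $b_{2t+1}=Db_{2t}^3$ and $b_{2t+2}=D^3b_{2t}^7$. Thus $b:=b_{2r}=D^{(7^r-1)/2}$. Finally, put

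$$
\alpha=\frac{\varepsilon\eta}{840\,w^{k+4}b^3},\qquad N=\lfloor\alpha m\rfloor.
$$

We have $\log(1/\alpha)=O(\varepsilon^{-1}\log^6(w/\varepsilon))$. For large enough $C$, the assumption $m\ge\Lambda$ therefore gives

$$
\ell_0\ge\frac m{10w^2}\ge w,\qquad N\ge\frac{\alpha m}2\ge2k,\qquad 2Nb\le\ell_0,\qquad 8\Big(\frac{4w}\alpha\Big)^{2k}\le\Lambda.\tag{3}
$$

Also $(2r+5)\ell_0\le m/w\le\ell$.

**Step 1: blocks.** Let $d(v)$ be the number of indices $i$ with $v\in A_i$, and $d(u,v)$ the number with $u,v\in A_i$. For $0\le\tau<2r$, define a symmetric relation $G_\tau$ by

$$
u\in G_\tau(v)\iff u=v\ \text{ or }\ d(u,v)>\frac w{Db_\tau^2}\max\{d(u),d(v)\}.
$$

These relations increase with $\tau$. Since $\sum_ud(u,v)\le w\,d(v)$, we have $|G_\tau(v)|\le Db_\tau^2$.

Define blocks by $B_0(v)=\{v\}$ and

$$
B_{2t+1}(v)=\bigcup_{u\in G_{2t}(v)}B_{2t}(u),\qquad
B_{2t+2}(v)=\bigcup_{u\in G_{2t+1}(v)}B_{2t}(u).
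$$

By induction, $|B_\tau(v)|\le b_\tau$. Write $B(v)=B_{2r}(v)$ and $B(T)=\bigcup_{v\in T}B(v)$.

**Step 2: conditioning.** For each $\sigma$, fix a maximizer $Q^\sigma$. Draw $\sigma$ uniformly, and then draw coordinates of $z$ from $Q^\sigma$. The quantity to be bounded is

$$
\frac1n\sum_i\mathbb E\big[\sigma_i\mathbb 1\{z_{A_i}=0\}\big].\tag{4}
$$

Let $F$ denote a uniformly random $N$-element subset of $[m]$. Apply Lemma A.1 to the local distribution $\mathbb E_\sigma Q^\sigma$ with the following $2r+2$ random sets:

- $B_\tau(v)$ for uniform $v$, for each $0\le\tau\le2r$;
- $B(F)$.

This gives a random set $\Pi$, independent of $\sigma$, with $|\Pi|\le(2r+2)\ell_0$. Let $\kappa=(\Pi,z_\Pi)$. A subscript $\kappa$ means conditioning on its value. Every calculation below involves $z_\Pi$ and at most $3\ell_0$ other coordinates, so it stays within level $\ell$.

Define

$$
\delta_i(\kappa)=\sum_{\tau<2r}\ \sum_{\substack{u,v\in A_i\\u\notin G_\tau(v)}}\mathsf I_\kappa(z_{B_\tau(u)};z_{B_\tau(v)}).
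$$

For each $u$, Lemma A.1 and (3) give

$$
\sum_v\mathbb E\,\mathsf I_\kappa(z_{B_\tau(u)};z_{B_\tau(v)})\le\frac{2mb_\tau^2}{\ell_0}\le20w^2b_\tau^2.
$$

If $u\notin G_\tau(v)$, then $d(u,v)\le w(d(u)+d(v))/(Db_\tau^2)$. Together with $\sum_ud(u)\le nw$, this yields

$$
\sum_i\mathbb E\,\delta_i(\kappa)\le\sum_{\tau<2r}\frac w{Db_\tau^2}\cdot2nw\cdot20w^2b_\tau^2\le\frac{80w^5n}D.
$$

By Markov's inequality,

$$
\frac1n\sum_i\Pr\big(\delta_i(\kappa)>w^{-2}\big)\le\varepsilon.\tag{5}
$$

**Step 3: closures.** For $T\subseteq[m]$ with $|T|\le2N$, let

$$
\mathrm{cl}_\kappa(T)=T\cup\{v:\ \mathsf I_\kappa(z_{B(v)};z_{B(T)})>\eta\}.
$$

This map is monotone in $T$, and $\mathrm{cl}_\kappa(\emptyset)=\emptyset$. Draw $F$ independently of everything else. Say that $F$ *overflows* if $|\mathrm{cl}_\kappa(F)|>\ell_0/b$. For $|T|<k$, put

$$
o(\kappa,T)=\Pr_F(F\text{ overflows}\mid T\subseteq F).
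$$

Fix $T$. The chain rule gives

$$
\mathsf I_\kappa(z_{B(v)};z_{B(F\cup T)})
=\mathsf I_\kappa(z_{B(v)};z_{B(F)})+\mathsf I_\kappa(z_{B(T)};z_{B(v)}\mid z_{B(F)}).
$$

Average over $\kappa$, $F$ and a uniform $v$. Lemma A.1 bounds the first term by $2Nb^2/\ell_0$, using the random set $B(F)$. It bounds the second by $2kb^2/\ell_0$, using the random set $B(v)$ with $F$ fixed. Hence

$$
\mathbb E\,|\mathrm{cl}_\kappa(F\cup T)|\le(N+k)\Big(1+\frac{20w^2b^2}\eta\Big)\le\frac{42Nw^2b^2}\eta.
$$

We can sample $F$ conditioned on containing $T$ by taking an unconditioned $F$, adding $T$, and deleting uniformly chosen elements outside $T$ until $N$ remain. Monotonicity and Markov's inequality now give

$$
\mathbb E\,o(\kappa,T)\le\frac b{\ell_0}\cdot\frac{42Nw^2b^2}\eta\le\frac{420\,\alpha w^4b^3}\eta=\frac\varepsilon{2w^k}.\tag{6}
$$

Call $(i,\kappa)$ *good* if $\delta_i(\kappa)\le w^{-2}$ and $o(\kappa,T)\le1/2$ for every $T\subseteq A_i$ with $|T|<k$. There are at most $w^k$ such sets $T$. By (5) and (6),

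$$
\frac1n\sum_i\Pr\big((i,\kappa)\text{ is not good}\big)\le2\varepsilon.\tag{7}
$$

**Step 4: a short formula for a good pair.** Fix a good $(i,\kappa)$ with $\Pr_\kappa(z_{A_i}=0)\ge\varepsilon$. We claim that, for each $0\le t\le r$, there are events $(E^t_v)_{v\in A_i}$ such that:

1. $\bigcup_vE^t_v=\{z_{A_i}\ne0\}$;
2. $E^t_v$ is determined by the coordinates in $A_i\cap B_{2t}(v)$;
3. $\sum_v\Pr_\kappa(E^t_v)\le u_t/\varepsilon$, where $u_t=64\,w^{(2/3)^t}$.

For $t=0$, take $E^0_v=\{z_v=1\}$.

For the induction step, apply Lemma A.2 with $G=G_{2t}$ and $G'=G_{2t+1}$, both restricted to $A_i$. By (1), its hypothesis (a) holds with $\delta(u,v)=\mathsf I_\kappa(z_{B_{2t}(u)};z_{B_{2t}(v)})^{1/2}$. Its hypothesis (b) holds with the same expression for the blocks $B_{2t+1}$. Set $\delta(u,v)=0$ when $u\in G(v)$. By Cauchy–Schwarz, these numbers sum to at most $w\sqrt{\delta_i(\kappa)}\le1$. Since $4u_t^{2/3}=u_{t+1}$, the claim follows.

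The final events $E_v=E^r_v$ have total probability $\lambda\le128/\varepsilon$. By (1), they satisfy the hypothesis of Lemma A.3 with closure $T\mapsto A_i\cap\mathrm{cl}_\kappa(T)$ and $\delta=\sqrt\eta$. The error in that lemma is at most

$$
(e\lambda/k)^k+kw^k\sqrt\eta\le2^{-k}+\varepsilon\le2\varepsilon.
$$

We obtain functions $\varphi_T$ with $|\varphi_T|\le1$, each determined by the coordinates in $A_i\cap B(\mathrm{cl}_\kappa(T))$, such that

$$
\mathbb E_\kappa\Big|\mathbb 1\{z_{A_i}=0\}-\sum_{T\subseteq A_i,\ |T|<k}\varphi_T\Big|\le2\varepsilon.\tag{8}
$$

If instead $\Pr_\kappa(z_{A_i}=0)<\varepsilon$, then (8) holds with every $\varphi_T=0$. So (8) holds for all good pairs. The choice of the functions depends on $(i,\kappa)$ but not on $\sigma$ or $F$.

**Step 5: one observation for all individuals.** Let $U=B(\mathrm{cl}_\kappa(F))$ if $F$ does not overflow, and $U=\emptyset$ otherwise. Then $|U|\le\ell_0$. Define $O=(\kappa,F,z_U)$.

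The pair $(\Pi,F)$ is independent of $\sigma$, and the rest of $O$ consists of at most $m$ bits. Thus $\mathsf I(\sigma;O)\le m$. By (2) and Cauchy–Schwarz,

$$
\frac1n\sum_i\mathbb E\,\big|\mathbb E[\sigma_i\mid O]\big|\le\sqrt{2m/n}.\tag{9}
$$

Fix a good pair and a set $T$ appearing in (8). The probability that $F$ contains $T$ and does not overflow is at least

$$
\frac12\Big(\frac{N-k}m\Big)^k\ge\frac12\Big(\frac\alpha4\Big)^k.
$$

For each such $F$, monotonicity of the closure shows that $\varphi_T$ is determined by $O$. Since $F$ is independent of $(\sigma,z)$ given $\kappa$,

$$
|\mathbb E_\kappa[\sigma_i\varphi_T]|\le\mathbb E\big[\,|\mathbb E[\sigma_i\mid O]|\ \big|\ \kappa,F\,\big].
$$

Averaging over $F$ gives

$$
|\mathbb E_\kappa[\sigma_i\varphi_T]|\le2(4/\alpha)^k\,\mathbb E_\kappa\big|\mathbb E[\sigma_i\mid O]\big|.
$$

Sum over the at most $w^k$ sets $T$ and use (7)–(9). The quantity (4) is at most

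$$
4\varepsilon+2(4w/\alpha)^k\sqrt{2m/n}\le4\varepsilon+\sqrt{m\Lambda/n},
$$

where the last inequality follows from (3). ∎

#### Proof of Theorem 4.2

**The reduction.** Run the reduction on an arbitrary $z$. The set of wide individuals never grows. The selected literal is violated by at least a fraction $w/m$ of them. Each addition to $K$ therefore multiplies their number by at most $1-w/m$, so $|K|\le t_0$.

Running the reduction on the indicator vector of the final $K$ reproduces the same steps. Hence the output belongs to $\mathcal C$.

Outside $V$, the ones of $z$ are exactly $K$. Thus $h_{K,V,\delta_z}$ equals $\mathbb 1_{W_z}$ on the sample, except at the at most $\varepsilon n$ wide individuals. Consequently, for all $z$, $f$ and $g$,

$$
|\mathrm{Cov}_n(\mathbb 1_{W_z},g\circ f)|\le\Gamma_n(f)+\varepsilon.\tag{10}
$$

**Running time.** We have $|\mathcal C|\le(em/t_0)^{t_0}$. Each linear program has size polynomial in $n$ and $(2em/\ell)^\ell$. Both exponential factors have logarithm $O((m/w)\log w\log(1/\varepsilon))=O(q/\rho)$.

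**Uniform convergence.** Let $\mathcal H$ consist of all functions $h_{K,V,Q}$, over all $3^m$ disjoint pairs $(K,V)$. This class does not depend on the data. Taking $V=\emptyset$ shows that it contains the indicator of every intersection.

For large enough $C$, we have $m\ge\Lambda$ and $n\ge m\Lambda/\varepsilon^2$. Condition on the sample and fix $(K,V)$. Apply Theorem 4.1 to the sets $a(s_i)\cap V$ of the individuals in the first case of the definition of $h_{K,V,Q}$. The other individuals contribute zero, so

$$
\mathbb E_\sigma\max_Q\frac1n\sum_i\sigma_ih_{K,V,Q}(s_i)\le\varepsilon+\sqrt{m\Lambda/n}\le2\varepsilon.
$$

Changing one sign changes this maximum by at most $2/n$. By McDiarmid's inequality, it is sub-Gaussian about its mean with variance proxy $1/n$. Maximizing over the $3^m$ pairs gives

$$
\mathcal R_n(\mathcal H)\le2\varepsilon+\sqrt{2m\log3/n}\le3\varepsilon.\tag{11}
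$$

Put $\mathcal K=\mathcal G\circ\mathcal F$. We have $uv=((u+v)^2-(u-v)^2)/4$, and $u\mapsto u^2/4$ is 1-Lipschitz on $[-2,2]$. By contraction, the class of products satisfies

$$
\mathcal R_n(\mathcal H\cdot\mathcal K)\le2\mathcal R_n(\mathcal H)+2\mathcal R_n(\mathcal K).
$$

Apply uniform convergence to $\mathcal H$, $\mathcal K$ and $\mathcal H\cdot\mathcal K$, each with failure probability $1/(3n)$. Our assumptions imply $\log(6n)/n\le\varepsilon^2$. So, with probability at least $1-1/n$,

$$
\sup_{h\in\mathcal H,\,f,\,g}\big|\mathrm{Cov}_n(h,g\circ f)-\mathrm{Cov}(h,g\circ f)\big|=O\big(\varepsilon+\mathcal R_n(\mathcal K)\big).\tag{12}
$$

The lower inequality of the theorem follows from (10) and (12).

For the upper inequality, write $h=\int_0^1\mathbb 1\{h>t\}\,dt$. Each level set is a subgroup-subset, so $|\mathrm{Cov}(h,g\circ f)|\le\Delta_{\rm all}(f)$. Now use (12) again. ∎

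#### Proof of Corollary 4.3

The classifier that predicts $1$ with probability $h(S)$ has expected loss $Y+(1-2Y)h(S)$. For $h=h_{K,V,Q}$, this is linear in $Q$. We can therefore minimize its empirical mean over $\mathcal C\times\mathcal Q_\ell$ in the stated time.

By the analysis of the reduction, the minimum exceeds the empirical error of any conjunction by at most $\varepsilon$. The loss class has the same Rademacher complexity as $\mathcal H$. Bound (11) and uniform convergence give excess error $O(\varepsilon)$.

For the last claim, take $\rho=\exp((\log q)^{1/7})$. Then $\log R=O_\varepsilon((\log q)^{6/7})$, so $R=q^{o(1)}$. ∎

#### Proof of Proposition 3.1

Let $w=\lfloor\rho/2\rfloor$. Nisan and Szegedy (1994) showed that a real polynomial $p$ with $|p(0)-1|\le1/3$ and $|p(j)|\le1/3$ for $j=1,\dots,w$ has degree $\Omega(\sqrt w)$. By linear programming duality, there are an integer $d\ge\max\{1,c\sqrt\rho\}$ and a function $\psi$ on $\{0,\dots,w\}$ such that

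$$
\sum_j|\psi(j)|=1,\qquad\psi(0)\ge\tfrac13,\qquad\sum_j\psi(j)p(j)=0\ \text{ whenever }\deg p<d.
$$

Draw $J$ with law $|\psi|$. Let the first $q/2$ attributes form a uniform vector of weight $J$, and let the others be independent fair coins. Every subgroup then has probability at most $2^{-q/2}$.

Set $f=\mathbb 1\{\psi(J)>0\}$. Then $\mathbb Ef=1/2$, and

$$
2\,\mathrm{Cov}(\mathbb 1_W,f)=\sum_j\psi(j)\,\mathbb P(W\mid J=j).
$$

The intersection on which the first $q/2$ attributes vanish has probability at least $1/3$ and covariance at least $1/6$.

Now let $W$ have order at most $q/\rho$. Conditions on the coins only shrink the covariance, so we may omit them. Expand $\mathbb 1_W$ as a multilinear polynomial, whose coefficients lie in $\{0,\pm1\}$.

The conditional mean of a monomial of degree $t$ is a polynomial of degree $t$ in $j$. It is at most $(2w/q)^t\le(\rho/q)^t$. Terms with $t<d$ therefore contribute zero, and

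$$
2|\mathrm{Cov}(\mathbb 1_W,f)|\le\sum_{t\ge d}\frac{(q/\rho)^t}{t!}\Big(\frac\rho q\Big)^t\le\frac2{d!}.
$$

Finally, $1/d!\le2^{1-d}$. ∎

#### Proof of Proposition 5.1

Split $[m]$ into $k$ parts of size $p$. Form each $A_i$ by choosing one element from each part, uniformly and independently. Let $L=4p/w\ge4$.

Fix $j\le L$ of the sets and expose their elements in order. Each choice repeats an earlier one with probability at most $j/p$. At least $kj/4$ repeats therefore occur with probability at most $2^{kj}(j/p)^{kj/4}$. A union bound over all such collections gives total probability at most

$$
\sum_{1\le j\le L}\Big(\frac{en}j\Big)^j\Big(\frac{16j}p\Big)^{kj/4}
\le\sum_{j\ge1}\Big[\frac{16en}p\Big(\frac{64}w\Big)^{k/4-1}\Big]^j
\le\sum_{j\ge1}\Big(\frac{16e}{500}\Big)^j<1.
$$

Fix an outcome in which none of these events occurs. Write $\partial J$ for the symmetric difference of the sets $A_i$, $i\in J$. Then $|\partial J|>k|J|/2$ whenever $0<|J|\le L$.

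For $|U|\le m/w=kL/4$, let $\mathcal J_U=\{J:|J|\le L,\ \partial J\subseteq U\}$. Its members have size less than $L/2$. It is therefore closed under symmetric difference, and $\partial$ is injective on it. So the equations

$$
\prod_{v\in\partial J}(-1)^{z_v}=\prod_{i\in J}\sigma_i\qquad(J\in\mathcal J_U)
$$

are consistent. Let $Q_U$ be uniform on their solutions.

For $T\subseteq U$, the mean of $\prod_{v\in T}(-1)^{z_v}$ under $Q_U$ is $\prod_{i\in J}\sigma_i$ if $T=\partial J$ for some $|J|\le L$, and zero otherwise. This does not depend on $U$, so $Q$ is a local distribution.

Finally, $\partial J$ meets every part in a set whose size has the parity of $|J|$. Thus $\partial J\subseteq A_i$ forces $\partial J\in\{\emptyset,A_i\}$. It follows that $Q_{A_i}$ is uniform on the vectors with $\prod_{v\in A_i}(-1)^{z_v}=\sigma_i$, which gives the claim. ∎

### A.3 Technical Lemmas

The first lemma is the conditioning argument of Barak et al. (2011) and Raghavendra and Tan (2012), applied to several families at once.

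**Lemma A.1 (Conditioning).** *Let $\mathcal D_1,\dots,\mathcal D_J$ be distributions on subsets of $[m]$, where sets drawn from $\mathcal D_j$ have size at most $\beta_j$ and $1\le\beta_j\le\ell_0$. Consider a local distribution of level at least $(J+3)\ell_0$. There is a random set $\Pi$, whose law depends only on the $\mathcal D_j$, the $\beta_j$ and $\ell_0$, with $|\Pi|\le J\ell_0$ and the following property. For every $j$ and all fixed sets $U,U'$ of size at most $\ell_0$,*
$$
\mathbb E_\Pi\,\mathbb E_{X\sim\mathcal D_j}\ \mathsf I(z_U;z_X\mid z_\Pi,z_{U'})\le\frac{2|U|\beta_j}{\ell_0}.
$$

*Proof.* Put $M_j=\lfloor\ell_0/\beta_j\rfloor\ge\ell_0/(2\beta_j)$. Independently for each $j$, draw $X_{j,1},\dots,X_{j,M_j}$ from $\mathcal D_j$, and draw $t_j$ uniformly from $\{0,\dots,M_j-1\}$. Let $\Pi=\bigcup_j\bigcup_{t\le t_j}X_{j,t}$.

Fix $j$, and let $\Pi'$ be the union contributed by the other indices. For every choice of the sets, the chain rule gives

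$$
\sum_{t=0}^{M_j-1}\mathsf I\big(z_U;z_{X_{j,t+1}}\ \big|\ z_{\Pi'},z_{U'},z_{X_{j,1}},\dots,z_{X_{j,t}}\big)\le|U|.
$$

Take expectations and divide by $M_j$. ∎

The second lemma is the key step. Its new events come from two sources. Heavy neighborhoods are merged, and there are few of them. The remaining events have small variance after local overlaps are removed.

**Lemma A.2 (Declumping).** *Let $A$ be a finite ordered set, and let $G\subseteq G'$ be symmetric reflexive relations on $A$. Let $(E_v)_{v\in A}$ be events such that*
$$
\Pr(\text{no }E_v\text{ occurs})\ge\varepsilon,\qquad\sum_v\Pr(E_v)\le\frac u\varepsilon,\qquad u\ge1.
$$
*Let $\delta(v,v')\ge0$ have sum at most $1$ over ordered pairs. Assume:*

*(a) if $v'\in G'(v)\setminus G(v)$, then $|\mathrm{Cov}(\mathbb 1_{E_v},\mathbb 1_{E_{v'}})|\le\delta(v,v')$;*

*(b) if $v'\notin G'(v)$, then $|\mathrm{Cov}(\mathbb 1_E,\mathbb 1_{E'})|\le\delta(v,v')$ for all events $E$ determined by $(E_x)_{x\in G(v)}$ and $E'$ determined by $(E_x)_{x\in G(v')}$.*

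*Then there are events $\tilde E_v$, each determined by $(E_x)_{x\in G'(v)}$, such that*
$$
\bigcup_v\tilde E_v=\bigcup_vE_v,\qquad\sum_v\Pr(\tilde E_v)\le\frac{4u^{2/3}}\varepsilon.
$$

*Proof.* Write $p_v=\Pr(E_v)$ and $\theta=u^{1/3}$. Start with $A'=A$. While some $v\in A'$ satisfies $\sum_{x\in A'\cap G'(v)}p_x>\theta$, do the following:

1. Set $\tilde E_v=\bigcup_{x\in A'\cap G'(v)}E_x$.
2. Set $\tilde E_x=\emptyset$ for the other $x\in A'\cap G'(v)$.
3. Delete $A'\cap G'(v)$ from $A'$.

Each iteration deletes indices whose $p_x$ sum to more than $\theta$. There are therefore at most $u/(\varepsilon\theta)=u^{2/3}/\varepsilon$ iterations. Each contributes at most $1$ to the final sum.

For the indices that remain in $A'$, put

$$
\tilde E_v=E_v\setminus\bigcup\{E_x:\ x\in A'\cap G(v),\ x<v\}.
$$

The union is preserved, because the least $v\in A'$ for which $E_v$ occurs also satisfies $\tilde E_v$.

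Let $Z=\sum_{v\in A'}\mathbb 1_{\tilde E_v}$ and $\mu=\mathbb EZ$. For distinct $v,v'\in A'$, we bound the covariance of the two indicators in three cases.

- If $v'\in G(v)$, the events are disjoint, so the covariance is at most $0$.
- If $v'\in G'(v)\setminus G(v)$, it is at most $\Pr(E_v\cap E_{v'})\le p_vp_{v'}+\delta(v,v')$, by (a).
- If $v'\notin G'(v)$, it is at most $\delta(v,v')$, by (b).

The stopping condition gives $\sum_{v'\in A'\cap G'(v)}p_{v'}\le\theta$ for all $v\in A'$. Hence

$$
\mathrm{Var}(Z)\le\mu+\frac{\theta u}\varepsilon+1\le\mu+\frac{2u^{4/3}}\varepsilon.
$$

On the other hand, $Z=0$ with probability at least $\varepsilon$, so $\mathrm{Var}(Z)\ge\varepsilon\mu^2$. Solving the quadratic inequality gives $\mu\le(1+\sqrt2\,u^{2/3})/\varepsilon$.

Adding the merged events, the total is at most $(2+\sqrt2)u^{2/3}/\varepsilon\le4u^{2/3}/\varepsilon$. ∎

**Lemma A.3 (Inclusion–exclusion with a closure).** *Let $(E_v)_{v\in A}$ be events indexed by a finite ordered set. Put $\lambda=\sum_v\Pr(E_v)$ and $E_T=\bigcap_{v\in T}E_v$. For $|T|\le k$, let $\mathrm{cl}(T)\subseteq A$ be monotone in $T$, with $T\subseteq\mathrm{cl}(T)$ and $\mathrm{cl}(\emptyset)=\emptyset$. Assume*
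$$
\Pr(E_T\cap E_v)\le\Pr(E_T)\Pr(E_v)+\delta\qquad\text{whenever }|T|<k\text{ and }v\notin\mathrm{cl}(T).
$$
*Then there are $\{0,\pm1\}$-valued functions $\varphi_T$, each determined by $(E_v)_{v\in\mathrm{cl}(T)}$, such that*
$$
\mathbb E\Big|\mathbb 1\{\text{no }E_v\text{ occurs}\}-\sum_{|T|<k}\varphi_T\Big|\le\frac{\lambda^k}{k!}+k|A|^k\delta.
$$

*Proof.* For $X\subseteq A$, let $\omega(X)$ be the indicator that no $E_v$ with $v\in X$ occurs. We recursively define *admissible* sets $T$, remainders $A_T$ and indicators $\chi_T$.

The empty set is admissible, with $A_\emptyset=A$ and $\chi_\emptyset=1$. Suppose $T$ is admissible, $|T|<k$ and $v\in A_T$. Declare $T'=T\cup\{v\}$ admissible. With $X=\{x\in A_T:x<v\}$, set

$$
A_{T'}=X\setminus\mathrm{cl}(T'),\qquad\chi_{T'}=\chi_T\,\mathbb 1_{E_v}\,\omega(X\cap\mathrm{cl}(T')).
$$

Elements are added in decreasing order, so each admissible set arises exactly once. By induction:

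- $A_T$ is disjoint from $\mathrm{cl}(T)$;
- $\chi_T\le\mathbb 1_{E_T}$;
- $\chi_T$ is determined by the events indexed by $\mathrm{cl}(T)$.

Splitting according to the first event in $A_T$ that occurs gives the identity

$$
\chi_T\,\omega(A_T)=\chi_T-\sum_{v\in A_T}\chi_{T\cup\{v\}}\,\omega(A_{T\cup\{v\}}).
$$

Iterating it $k$ times, with all sums over admissible sets, we obtain

$$
\omega(A)=\sum_{|T|<k}(-1)^{|T|}\chi_T+(-1)^k\sum_{|T|=k}\chi_T\,\omega(A_T).
$$

Take $\varphi_T=(-1)^{|T|}\chi_T$ for admissible $T$, and $\varphi_T=0$ otherwise.

Each element of an admissible set lies outside the closure of the elements added before it. The hypothesis therefore gives $\Pr(E_T)\le\prod_{v\in T}\Pr(E_v)+k\delta$ when $|T|=k$. Summing over these sets bounds the expected absolute remainder by $\lambda^k/k!+k|A|^k\delta$. ∎
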